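\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\langle M\rangle}
\newcommand{\rI}{\mathrm{I}}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[A Cauchy--Schwarz proof of the Bercu--Touati inequality]
{A Cauchy--Schwarz proof of the Bercu--Touati inequality for
self-normalized martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Bercu--Touati concentration inequality, for all
weights and with the original constants. The martingale is paired with the
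conditional probabilities of the tail event, and the Cauchy--Schwarz inequality
is applied twice. No exponential supermartingale, sign analysis or optimization
is involved, and the constant comes from integrating powers on $[0,1]$. The same
argument yields the companion inequalities for self-normalized martingales and
identifies the best constant for each weight.
\end{abstract}
\maketitle

\section{Introduction}

Consider a filtration $(\cF_n)$ and a real, locally square integrable martingale
$(M_n)$ starting from zero. Write $\Delta M_k=M_k-M_{k-1}$ for its increments and
$$
[M]_n=\sum_{k=1}^n\Delta M_k^2,
\hspace{1cm}
\cM_n=\sum_{k=1}^n\dE[\Delta M_k^2|\cF_{k-1}]
$$
for its total and predictable quadratic variations. Controlling both variations
gives Gaussian tail bounds even when the increments are unbounded; the book
\cite{BDR} surveys the subject. Bercu and A.~Touati \cite{BT2008} obtained such a
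bound in terms of $[M]_n+\cM_n$, and Delyon \cite{Delyon} sharpened it to
\begin{equation}
\label{DELYON}
\dP\bigl(|M_n|\geq x,\ [M]_n+2\cM_n\leq y\bigr)
\leq 2\exp\Bigl(-\frac{3x^2}{2y}\Bigr),\qquad x,y>0.
\end{equation}
Later, Bercu and T.~Touati \cite{BT2019} extended \eqref{DELYON} to the
normalizations
\begin{equation}
\label{DEFS}
S_n(a)=[M]_n+c(a)\cM_n,
\hspace{1cm}
c(a)=\frac{2\bigl(1-2a+2\sqrt{a(a+1)}\bigr)}{8a-1},
\end{equation}
where $a>1/8$. Their proof starts from the pointwise bound
\begin{equation}
\label{HERMITE}
\exp\Bigl(x-\frac{ax^2}{2}\Bigr)\leq 1+x+\frac{ac(a)x^2}{2},
\end{equation}
which is obtained by differentiating an auxiliary function, factoring out a
quadratic polynomial and making its discriminant vanish. This bound is turned
into a one-step moment estimate, then into a family of exponential
supermartingales, and finally into a Chernoff bound to be optimized.

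The proof given here uses none of these steps. If $A$ is the tail event, then
$\dE[M_n\rI_A]$ is a scalar product between the increments of $(M_k)$ and those
of $(\dP(A|\cF_k))$. The Cauchy--Schwarz inequality bounds its square by the
product of $\dE[S_n(a)\rI_A]$ and a telescoping sum of entropies, and the theorem
follows. The only scalar inequality required is itself an instance of
Cauchy--Schwarz.

The tools come from information theory. Estimating $\dP(A)$ through the entropy of
$\dP(\,\cdot\,|A)$, one step at a time, is Marton's method \cite{Marton}.
Balsubramani \cite{Bal} develops this viewpoint for martingales, with a bound on
the cumulants as input, and Neyman \cite{Neyman} combines telescoping entropies
with Cauchy--Schwarz to control the variation of a martingale. For $a=1/3$, our
scalar inequality is the classical one behind Kemperman's proof of Pinsker's
inequality \cite{Kemperman}. Applying Cauchy--Schwarz to the Taylor remainder of
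the entropy is a device of Bolley and Villani \cite{BV}, see also \cite{NS}, and a
one-step comparison of expectations with general weights is Lemma 1 of Gilardoni
\cite{Gil}. What this note adds is a pair of observations: the two quadratic
variations correspond to the two terms of a Kemperman-type weight, and a power
weight in the Taylor remainder produces exactly the function $c(a)$.

Section \ref{S-MR} states the results. Section \ref{S-A} recovers the other two
theorems of \cite{BT2019} and determines the best constant. The whole proof of the
main theorem is in Appendices \ref{A-L} and \ref{A-P}, which do not rely on
Section \ref{S-A} or on any of the references.

\section{Main results}
\label{S-MR}

We begin with the main theorem of \cite{BT2019}.

\begin{thm}[Bercu and Touati]
\label{T-BT}
Let $a>1/8$. Every locally square integrable real martingale $(M_n)$ with $M_0=0$
satisfies, for all $n\geq1$ and $x,y>0$,
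\begin{equation}
\label{BT}
\dP\bigl(|M_n|\geq x,\ S_n(a)\leq y\bigr)\leq 2\exp\Bigl(-\frac{x^2}{2ay}\Bigr).
\end{equation}
\end{thm}

\begin{rem}
Formula \eqref{DEFS} says that $c=c(a)$ is the positive root of
$(8a-1)c^2+(8a-4)c-4$, that is,
\begin{equation}
\label{AC}
2a=\frac{(c+2)^2}{4c(c+1)}.
\end{equation}
This is the form in which the proof produces the constant. The case $c=2$,
$a=1/3$ is \eqref{DELYON}.
\end{rem}

The indicator of the tail event can be replaced in the proof by a bounded
nonnegative random variable $Z$. With the convention $0\log0=0$, set
$$
\Ent(Z)=\dE[Z\log Z]-\dE[Z]\log\dE[Z].
$$

\begin{thm}
\label{T-ENT}
In the setting of Theorem \ref{T-BT}, let $Z$ be bounded, nonnegative and
$\cF_n$-measurable, with $\dE[S_n(a)Z]<\infty$. Then
\begin{equation}
\label{ENT}
\bigl(\dE[M_nZ]\bigr)^2\leq 2a\,\dE[S_n(a)Z]\,\Ent(Z).
\end{equation}
\end{thm}

\begin{rem}
For $Z=\rI_A$ with $\dP(A)>0$, this reads
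\begin{equation}
\label{COND}
\bigl(\dE[M_n|A]\bigr)^2\leq 2a\,\dE[S_n(a)|A]\,\log\frac{1}{\dP(A)}.
\end{equation}
Thus the constraints $M_n\geq x$ and $S_n(a)\leq y$ are only needed on average
over $A$.
\end{rem}

\section{Applications}
\label{S-A}

In this section $(M_n)$ and $a$ are as in Theorem \ref{T-BT}, and $S_n=S_n(a)$.
Integrability will be checked by means of the bound $M_n^2\leq n[M]_n\leq nS_n$.

\subsection{Self-normalized ratios}

Another choice of the event $A$ gives Theorem 2.2 of \cite{BT2019}.

\begin{cor}
For all $x,y>0$,
\begin{align}
\dP\bigl(|M_n|\geq xS_n,\ S_n\geq y\bigr)
&\leq 2\exp\Bigl(-\frac{x^2y}{2a}\Bigr), \label{R1}\\
\dP\bigl(|M_n|\geq xS_n\bigr)
&\leq 2\inf_{p>1}
\Bigl(\dE\Bigl[\exp\Bigl(-\frac{(p-1)x^2S_n}{2a}\Bigr)\Bigr]\Bigr)^{1/p}.
\label{R2}
\end{align}
\end{cor}

\begin{proof}
Let $A\in\cF_n$ be contained in $\{M_n\geq xS_n\}$, with $\dP(A)>0$. On $A$ we
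have $S_n\leq n/x^2$, so \eqref{COND} applies. Since
$\dE[M_n|A]\geq x\dE[S_n|A]$, it gives
$$
\dP(A)\leq\exp\Bigl(-\frac{x^2}{2a}\dE[S_n|A]\Bigr).
$$
For $A=\{M_n\geq xS_n,\ S_n\geq y\}$, the right-hand side is at most
$\exp(-x^2y/(2a))$. For $A=\{M_n\geq xS_n\}$, raise both sides to the power $p-1$,
apply Jensen's inequality and multiply by $\dP(A)$ to get
$$
\dP(A)^p\leq\dE\Bigl[\exp\Bigl(-\frac{(p-1)x^2S_n}{2a}\Bigr)\rI_A\Bigr].
$$
Adding the corresponding bounds for $(-M_n)$ proves \eqref{R1} and \eqref{R2}.
\end{proof}

\subsection{Missing factors}

An exponential choice of $Z$ gives Theorem 2.3 of \cite{BT2019}.

\begin{cor}
Let $p\geq2$ and suppose that $m=(\dE[|M_n|^p])^{1/p}$ is positive and finite.
Put $B=p/(p+1)$. Then, for all $x>0$,
\begin{equation}
\label{MISS}
\dP\Bigl(\frac{|M_n|}{\sqrt{aS_n+m^2}}\geq\frac{x}{\sqrt B}\Bigr)
\leq B^{B/2}x^{-B}\exp\Bigl(-\frac{x^2}{2}\Bigr).
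\end{equation}
\end{cor}

\begin{rem}
In \cite{BT2019}, $B$ is written as $q/(2q-1)$ with $q=p/(p-1)$. The second half
of the following proof is the Gaussian mixture argument of de la Pe\~na, Klass and
Lai \cite{DKL} and de la Pe\~na and Pang \cite{DP}.
\end{rem}

\begin{proof}
For $t\neq0$, let $Z=\exp(tM_n-at^2S_n/2)$. Both $Z$ and $S_nZ$ are bounded,
because $|M_n|\leq\sqrt{nS_n}$. By \eqref{ENT} and the arithmetic-geometric mean
inequality,
$$
t\,\dE[M_nZ]\leq\frac{at^2}{2}\dE[S_nZ]+\Ent(Z).
$$
This says that $\dE[Z\log Z]\leq\Ent(Z)$, whence $\dE[Z]\leq1$.

Integrate the last bound in $t$ against the $\mathcal{N}(0,m^{-2})$ distribution.
With $T=|M_n|/\sqrt{aS_n+m^2}$, the result is
$$
\dE\Bigl[\frac{m}{\sqrt{aS_n+m^2}}\,e^{T^2/2}\Bigr]\leq1.
$$
Let $z=x/\sqrt B$ and $A=\{T\geq z\}$, and assume that $\dP(A)>0$. On $A$, the
integrand is at least $mze^{z^2/2}/|M_n|$. Moreover, Jensen's inequality gives
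$$
\dE\bigl[|M_n|^{-1}\big|A\bigr]\geq
\bigl(\dE\bigl[|M_n|^p\big|A\bigr]\bigr)^{-1/p}\geq\frac{\dP(A)^{1/p}}{m}.
$$
Hence $ze^{z^2/2}\,\dP(A)^{1+1/p}\leq1$, which is \eqref{MISS}.
\end{proof}

\subsection{The best constant}

For $c>0$, let
$$
\alpha(c)=\sup_{v>0,\ v\neq1}\frac{(v-1)^2}{2(v+c)(v\log v-v+1)}.
$$
Suprema of this kind occur in \cite{Gil}. The next result shows that the
martingale part of our proof loses nothing in the exponent.

\begin{cor}
Let $c,\alpha>0$. The inequality
\begin{equation}
\label{BEST}
\dP\bigl(|M_n|\geq x,\ [M]_n+c\cM_n\leq y\bigr)
\leq2\exp\Bigl(-\frac{x^2}{2\alpha y}\Bigr)
\end{equation}
holds for all martingales as above, all $n\geq1$ and all $x,y>0$, if and only if
$\alpha\geq\alpha(c)$.
\end{cor}

\begin{proof}
If $\alpha\geq\alpha(c)$, homogeneity and continuity show that \eqref{KEY} below
holds with $\alpha$ in place of $a$. Appendix \ref{A-P} uses no other relation
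between $a$ and $c$, so it proves \eqref{BEST}.

Conversely, fix $v>0$ with $v\neq1$ and an integer $j\geq1$, and put
$\lambda=j/v$. For $n>\lambda$, take independent Bernoulli variables
$\xi_1,\ldots,\xi_n$ with mean $\lambda/n$, and let $\Delta M_k=\xi_k-\lambda/n$.
On the event $\{\xi_1+\cdots+\xi_n=j\}$,
$$
|M_n|=\lambda|v-1|
\hspace{1cm}\text{and}\hspace{1cm}
[M]_n+c\cM_n\leq\lambda(v+c)+\frac{\lambda^2}{n}.
$$
Letting $n\to\infty$ in \eqref{BEST}, we obtain
$$
e^{-\lambda}\frac{\lambda^j}{j!}
\leq2\exp\Bigl(-\frac{\lambda(v-1)^2}{2\alpha(v+c)}\Bigr).
$$
By Stirling's formula, the logarithm of the left-hand side equals
$-\lambda(v\log v-v+1)+O(\log j)$ as $j\to\infty$. Therefore
$(v-1)^2\leq2\alpha(v+c)(v\log v-v+1)$, and so $\alpha\geq\alpha(c)$.
\end{proof}

\appendix

\section{One scalar lemma}
\label{A-L}

Let $D(u,v)=v\log(v/u)-v+u$ for $u>0$ and $v\geq0$, and let $D(0,0)=0$.

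\begin{lem}
\label{L-KEY}
Let $a>1/8$ and $c=c(a)$. Wherever $D$ is defined, it is nonnegative and
\begin{equation}
\label{KEY}
(v-u)^2\leq2a\,(v+cu)\,D(u,v).
\end{equation}
\end{lem}

\begin{proof}
We may assume that $u>0$. Put $w(r)=ru+(1-r)v$. Taylor's formula for $z\log z$
and a direct integration give, respectively,
$$
D(u,v)=(v-u)^2\int_0^1\frac{r}{w(r)}\,dr,
\hspace{1cm}
\frac{v+cu}{c(c+1)}=\int_0^1r^{c-1}w(r)\,dr.
$$
Multiply these identities. By the Cauchy--Schwarz inequality,
$$
\frac{(v+cu)D(u,v)}{c(c+1)}\geq(v-u)^2\Bigl(\int_0^1r^{c/2}\,dr\Bigr)^2
=\frac{4(v-u)^2}{(c+2)^2}.
$$
In view of \eqref{AC}, this is \eqref{KEY}.
\end{proof}

\section{Proofs of the main results}
\label{A-P}

\begin{proof}[Proof of Theorem \ref{T-BT}]
Write $c=c(a)$ and $S_n=S_n(a)$. Let $A=\{M_n\geq x,\ S_n\leq y\}$, $Z=\rI_A$ and
$Z_k=\dE[Z|\cF_k]$. Since $Z_k=0$ almost surely on $\{Z_{k-1}=0\}$, we may define
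$D_k=D(Z_{k-1},Z_k)$. Conditioning term by term gives
\begin{align}
\dE[M_nZ]&=\sum_{k=1}^n\dE[\Delta M_k\,\Delta Z_k], \label{ID1}\\
\dE[S_nZ]&=\sum_{k=1}^n\dE\bigl[\Delta M_k^2\,(Z_k+cZ_{k-1})\bigr], \label{ID2}\\
\dE[Z\log Z]-\dE[Z_0\log Z_0]&=\sum_{k=1}^n\dE[D_k]. \label{ID3}
\end{align}
Here \eqref{ID1} uses $\dE[\Delta M_kZ_{k-1}]=0$, and \eqref{ID2} uses
$\dE[\dE[\Delta M_k^2|\cF_{k-1}]Z]=\dE[\Delta M_k^2Z_{k-1}]$. The sum in
\eqref{ID3} telescopes because $\dE[\Delta Z_k]=0$ and
$\dE[Z_k\log Z_{k-1}]=\dE[Z_{k-1}\log Z_{k-1}]$, the last two integrands being
nonpositive. By Jensen's inequality, this sum is at most $\Ent(Z)$.

Lemma \ref{L-KEY} says that $|\Delta Z_k|\leq\sqrt{2a(Z_k+cZ_{k-1})D_k}$.
Inserting this in \eqref{ID1} and applying the Cauchy--Schwarz inequality on
$\Omega\times\{1,\ldots,n\}$, we get from \eqref{ID2} and \eqref{ID3} that
\begin{equation}
\label{CS}
\bigl(\dE[M_nZ]\bigr)^2\leq2a\,\dE[S_nZ]\,\Ent(Z).
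\end{equation}
Now $\dE[M_nZ]\geq x\dP(A)$, $\dE[S_nZ]\leq y\dP(A)$ and
$\Ent(Z)=-\dP(A)\log\dP(A)$. So either $\dP(A)=0$ or $x^2\leq-2ay\log\dP(A)$, and
in both cases
$$
\dP(A)\leq\exp\Bigl(-\frac{x^2}{2ay}\Bigr).
$$
Adding the same bound for $(-M_n)$ proves \eqref{BT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-ENT}]
By homogeneity we may assume that $0\leq Z\leq1$. The derivation of \eqref{CS}
then applies word for word.
\end{proof}

\begin{rem}
The proofs do not require $\dE[M_n^2]<\infty$. Identity \eqref{ID2} involves only
nonnegative variables and its left-hand side is finite. Hence $\Delta M_kZ$,
$\Delta M_kZ_k$ and $\Delta M_kZ_{k-1}$ are square integrable. This justifies
\eqref{ID1} even when $(M_n)$ is only a local martingale: for a localizing sequence
$(\tau_j)$, let $j\to\infty$ in
$\dE[\Delta M_kZ_{k-1}\rI_{\{\tau_j\geq k\}}]=0$.
\end{rem}

\end{document}
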